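# WORST-CASE GAPS OF LIFTED LINEAR FORMULAS IN QUADRATIC AND FRACTIONAL OPTIMIZATION WITH INDICATOR VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gómez convexifies sets with indicator variables by projecting out the continuous variables and lifting a formula that is linear in the resulting set function. This yields the convex hull when all such set functions are submodular. We determine how much is lost without submodularity, allowing any linear formula that is valid for all objectives. For positive definite quadratics in $n$ free variables, the worst-case gap to the convex envelope is $n^{1-o(1)}$. Reaching gap $n^{1-\varepsilon}$ can require $\exp(n^{\varepsilon-o(1)})$ formulas at a single value of the indicators, and the bound extends to semidefinite relaxations with few additional variables. For nonnegative variables and formulas with nonnegative weights, the worst-case gap is $\Theta(n/\ln n)$. For a sum of squares over a nonnegative nondecreasing set function, it is $(1+o(1))\ln n/\ln\ln n$.

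## 1. INTRODUCTION

Given a function $G$ on the subsets of $N=\{1,\dots,n\}$ and a point $x$ ordered so that $1=x_{(0)}\ge x_{(1)}\ge\dots\ge x_{(n+1)}=0$, the Lovász extension of $G$ at $x$ is

$$\sum_{i=0}^n \big(x_{(i)}-x_{(i+1)}\big)\,G(\{(1),\dots,(i)\}). \tag{1}$$

It is the convex envelope of a submodular function and the concave envelope of a supermodular one [14]. It is also *linear in $G$*, with weights fixed by $x$. Gómez [8] uses this to convexify all projections of a mixed-integer set at once, and obtains explicit convex hulls. Atamtürk and Gómez [1] lift other linear formulas in the same way. For quadratics, exact formulations have since been studied in [6, 13, 18]. These works do not say how close to the convex hull the method of [8] can come in general, with the best possible formula in place of (1).

We answer this question for three classes of functions. The gap is the worst ratio between the convex envelope and the lifted inequality, and a formula must be valid for all objectives.

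- For positive definite quadratics with free variables, the worst-case gap is $n^{1-o(1)}$. The lower bound extends to every semidefinite relaxation of order $\exp(n^{o(1)})$ with $n^{o(1)}$ additional variables (Theorems 1 and 2).
- For positive definite quadratics with nonnegative variables, and formulas with nonnegative weights, it is $\Theta(n/\ln n)$ (Theorems 1 and 3).
- For the fractional function of [8] with an arbitrary nonnegative nondecreasing denominator, it is $(1+o(1))\ln n/\ln\ln n$ (Theorem 4).

Each lower bound holds at one fixed $x$. The inequalities may therefore be tailored to the function and depend on $x$ in any way, so the bounds do not follow from computational hardness. For free variables, John's theorem [10] gives a quadratic inequality with gap at most $n$ at each $x$. We show that this bound can always be improved by a factor of order $\ln n$, but in the worst case by no power of $n$. We know of no earlier lower bounds of this kind.

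**Notation** We write $x_S$ for the 0–1 vector with support $S$, $\mathbb{R}^S$ for the vectors vanishing outside $S$, and $\mathrm{conv}(X)$ for the closed convex hull of $X$. Norms are Euclidean for vectors and spectral for matrices. The conjugate of $F$ is $F^*(y)=\sup_\alpha \alpha'y-F(\alpha)$. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

## 2. VALID INEQUALITIES

For a function $f$ with values in $\mathbb{R}\cup\{\infty\}$, let

$$X=\{(x,y,t)\in\{0,1\}^N\times\mathbb{R}^N\times\mathbb{R}: f(x,y)\le t,\ y_i(1-x_i)=0\ \forall i\in N\},$$

and for $\alpha\in\mathbb{R}^N$ let

$$G_\alpha(S)=\sup_{y\in\mathbb{R}^S}\ \alpha'y-f(x_S,y).$$

In the notation of [8], $G_\alpha=-g_{-\alpha}$. Call $f$ *regular* if every $G_\alpha$ is finite and nondecreasing, $G_\alpha(\emptyset)=0$, and $G_{s\alpha}=s^2G_\alpha$ for $s>0$. All functions in Section 3 are regular, and we assume regularity from now on.

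A *rounding* of $x\in[0,1]^N$ is a probability distribution $\lambda$ on sets $S\subseteq N$ with $\lambda(i\in S)\le x_i$ for all $i$. The concave envelope of a nondecreasing set function $G$ is $\bar G(x)=\max_\lambda\mathbb{E}_\lambda G$, where $\lambda$ ranges over the roundings of $x$. For affine $\ell$, the inequality $\alpha'y-\ell(x)\le t$ holds on $X$ exactly when $\ell\ge\bar G_\alpha$ on $[0,1]^N$. Hence $\mathrm{conv}(X)$ is the epigraph of

$$\psi(x,y)=\sup_{\alpha}\ \alpha'y-\bar G_\alpha(x),\qquad x\in[0,1]^N; \tag{2}$$

see also [16].

Fix $x$. A *linear formula* is a map $G\mapsto\langle\omega,G\rangle=\sum_{S}\omega_SG(S)$ with real weights $\omega_S$. It is *valid* at $x$ if $\langle\omega,G_\alpha\rangle\ge\bar G_\alpha(x)$ for all $\alpha$. Its *lifted inequality* is

$$\phi^\omega(y)=\sup_\alpha\ \alpha'y-\langle\omega,G_\alpha\rangle\ \le\ t. \tag{3}$$

An inequality $\phi(y)\le t$ has *gap* at most $\gamma$ at $x$ if

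$$\psi(x,y)/\gamma\le\phi(y)\le\psi(x,y)\quad\text{for all }y.$$

The gap of a valid formula is that of (3). The gap of a family of valid formulas is that of the maximum of their functions $\phi^\omega$.

In these terms, Corollary 1 of [8] says that formula (1) is valid with gap 1 when every $-G_\alpha$ is submodular. Formulas that are used only for some values of $\alpha$ are outside our model.

**Lemma 1.** *Let $F:\mathbb{R}^N\to\mathbb{R}$ be convex, with $F(\alpha)\ge\bar G_\alpha(x)$ for all $\alpha$. Then $F^*(y)\le t$ has gap at most $\gamma$ at $x$ if and only if $F(\alpha)\le\gamma\bar G_\alpha(x)$ for all $\alpha$.*

*Proof.* The function $\alpha\mapsto\gamma\bar G_\alpha(x)$ is finite and convex. Substituting $\alpha=\beta/\gamma$ shows that its conjugate is $\psi(x,\cdot)/\gamma$. Conjugation reverses inequalities, and a finite convex function equals its biconjugate. $\square$

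The next formula averages (1) over random multiplicative perturbations of $x$. Its analysis adapts the subsampling idea of Katz and Trevisan [11]. The order $n/\ln n$ also appears in value-query bounds for combinatorial auctions [4].

**Theorem 1.** *There are numbers $\gamma_n=(1+o(1))\,n/\ln n$ with the following property. For every $x\in[0,1]^N$, some formula with nonnegative weights, depending only on $x$, is valid with gap at most $\gamma_n$ for every regular $f$.*

*Proof.* Let $n\ge3$ and $\eta=(\ln n)^{-1/2}$. Elements with $x_i=0$ occur in no rounding, so we ignore them. Let $Z_i=\eta+(1-\eta)E_i$, where the $E_i$ are independent exponential variables of mean 1, and let $\theta$ be independent and uniform on $(0,1)$. The distribution $\lambda$ of $\{i:x_iZ_i\ge\theta\}$ is a rounding of $x$, since $\mathbb{E}Z_i=1$. Set

$$\gamma_n=\frac{1+n^{-\eta}\eta^{-4}\ln^2n}{(1-\eta)^3}\cdot\frac{n}{\ln n}.$$

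We claim that

$$\mu(\mathcal F)\le\gamma_n\,\lambda(\mathcal F) \tag{4}$$

for every rounding $\mu$ of $x$ and every family $\mathcal F$ closed under supersets. Integrating (4) over the families $\{S:G_\alpha(S)>s\}$, $s>0$, gives

$$\bar G_\alpha(x)\le\gamma_n\mathbb{E}_\lambda G_\alpha\le\gamma_n\bar G_\alpha(x).$$

The theorem then follows from Lemma 1 with $\omega=\gamma_n\lambda$.

To prove (4), suppose $a=\mu(\mathcal F)>0$ and let $c(S)=\sum_{i\in S}1/x_i$. As $\mathbb{E}_\mu c\le n$, Markov's inequality shows that

$$\mathcal F'=\Big\{S\in\mathcal F: c(S)\le \frac{n}{(1-\eta)a}\Big\}$$

has $\mu(\mathcal F')\ge\eta a$. Let $\nu$ be $\mu$ conditioned on $\mathcal F'$.

Put $\theta_0=(1-\eta)^3a\ln n/n$ and $R=\{i:x_iZ_i\ge\theta_0\}$. The elements belong to $R$ independently, with probabilities $\pi_i\ge\exp(-\theta_0/((1-\eta)x_i))$. Thus $\pi(S)=\prod_{i\in S}\pi_i\ge n^{\eta-1}$ for $S\in\mathcal F'$. Moreover, $\pi_i<1$ implies $x_i<\theta_0/\eta$, and then

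$$\nu(i\in S)\le\frac{x_i}{\eta a}\le\frac{\ln n}{\eta^2n}.$$

The random variable $Y=\sum_{S\subseteq R}\nu(S)/\pi(S)$ has mean 1, and

$$\mathbb{E}Y^2=\sum_{S,T}\frac{\nu(S)\nu(T)}{\pi(S\cap T)}\le1+n^{1-\eta}\sum_{i:\pi_i<1}\nu(i\in S)^2\le1+n^{-\eta}\eta^{-4}\ln^2n.$$

By the Cauchy–Schwarz inequality, $\Pr(Y>0)\ge1/\mathbb{E}Y^2$. If $Y>0$ and $\theta\le\theta_0$, then $\{i:x_iZ_i\ge\theta\}\in\mathcal F$. Hence $\lambda(\mathcal F)\ge\theta_0/\mathbb{E}Y^2\ge a/\gamma_n$. $\square$

Theorem 1 treats each $x$ separately, and we do not claim that the resulting inequality is convex in $x$.

## 3. SPECIAL CASES

Sections 3.1 and 3.2 show that, for convex quadratics, Theorem 1 can hardly be improved even by choosing the formula with knowledge of $f$. Section 3.3 treats fractional functions, whose gap is much smaller.

**3.1. Quadratic function with free variables.** Let $f(x,y)=y'Qy$ with $Q\succ0$. We prove a bound for all semidefinite descriptions at a fixed $x$, which include linear and conic quadratic ones.

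**Theorem 2.** *For every sufficiently large $n$, there are a matrix $Q\succ0$ of condition number at most $n$ and a point $\bar x\in[0,1]^N$ with the following property. Let $\mathcal L$ be an affine map into the symmetric matrices of order $D$, and let*

$$R=\{(y,t):\mathcal L(y,t,z)\succeq0\text{ for some }z\in\mathbb{R}^j\}.$$

*If $\{(y,t):\psi(\bar x,y)\le t\}\subseteq R\subseteq\{(y,t):\psi(\bar x,y)\le\gamma t\}$, then*

$$\gamma\,(j+1)\ln(2D)\ \ge\ n\exp\!\big(-O(\sqrt{\ln n}\,\ln\ln n)\big).$$

We construct $n^{1-o(1)}$ orthogonal directions in which the envelope is small, while it is large at most of their signed sums. Each direction can be reproduced on each of $n^{1-o(1)}$ disjoint supports, as in a locally decodable code.

The construction uses Behrend's sphere [3] and decodes characters along cosets, as matching vector codes do [7]. Codes with comparable parameters are known over finite alphabets [12], but we need one that is linear over $\mathbb{R}$. Locally decodable codes have also been used to find copies of $\ell_1^d$ in other normed spaces; see [5].

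Let $k\ge5$, $K=2^k$ and $r=\lceil\log_2(2k)\rceil$, so that $r+1\le k$. By Bertrand's postulate there is a prime $m$ with $2kK<m<4kK$.

**Lemma 2.** *There are a set $U\subseteq\mathbb{F}_m^k$ with $|U|\ge K^{k-2}/k$ and subspaces $H_u\subseteq\mathbb{F}_m^k$, $u\in U$, of dimension $r+1$, such that for all $u,v\in U$*

$$u+v\notin H_u^\perp,\qquad\text{and}\qquad u-v\notin H_u^\perp\ \text{ if }v\ne u.$$

*Proof.* The squared norm takes at most $kK^2$ values on $\{1,\dots,K\}^k$. Let $U$ be a largest level set. Its points are distinct modulo $m$.

Let $s_\ell=2K\cdot2^{-2^\ell}$ for $0\le\ell\le r$. Then

$$s_0=K,\qquad s_{\ell-1}^2=2Ks_\ell,\qquad s_r\sqrt k\le2\sqrt k/K<1.$$

For $u\in U$, let $u^\ell$ be an integer vector nearest to $u/s_\ell$. Let $H_u$ be any subspace of dimension $r+1$ containing $\mathbf 1,u^1,\dots,u^r$ modulo $m$. The first claim holds because $0<\mathbf 1'(u+v)\le2kK<m$.

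For the second, let $\delta=u-v\ne0$. Since $\|u\|=\|v\|$, we have $\delta'u=\|\delta\|^2/2$. Since $1\le\|\delta\|\le K\sqrt k$, some $\ell\in\{1,\dots,r\}$ satisfies

$$s_\ell\sqrt k<\|\delta\|\le s_{\ell-1}\sqrt k.$$

The error $e=u-s_\ell u^\ell$ has $\|e\|\le s_\ell\sqrt k/2<\|\delta\|/2$. Hence $s_\ell\,\delta'u^\ell=\|\delta\|^2/2-\delta'e$ lies strictly between $0$ and $\|\delta\|^2$. It follows that

$$0<\delta'u^\ell<ks_{\ell-1}^2/s_\ell=2kK<m,$$

so $\delta'u^\ell$ is nonzero modulo $m$. $\square$

Given $n$, take the largest $k$ with $(4k2^k)^k\le n$, and identify $\mathbb{F}_m^k$ with a subset $V$ of $N$. Put

$$d=|U|,\qquad q=m^{r+1},\qquad p=q/|V|.$$

We have $k^2\le\log_2n\le k^2+O(k\ln k)$, $\log_2d\ge k^2-O(k)$ and $\log_2q=O(k\ln k)$. Therefore

$$d/q\ \ge\ n\exp\!\big(-O(\sqrt{\ln n}\,\ln\ln n)\big). \tag{5}$$

For $u\in U$, define $c_u\in\mathbb{R}^V$ by $c_u(w)=\sqrt{2/|V|}\,\cos(2\pi u'w/m)$. Let $C$ be the $n\times d$ matrix with these columns, and set

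$$Q=CC'+pI,\qquad\bar x=p\,x_V.$$

**Lemma 3.** *The columns of $C$ are orthonormal, and $\psi(\bar x,sc_u)\le2s^2$ for all $u\in U$ and $s\in\mathbb{R}$.*

*Proof.* Let $S$ be a coset of $H_u$. If $a\notin H_u^\perp$, then $a'w$ takes every value of $\mathbb{F}_m$ equally often on $S$. Lemma 2 thus gives, for $v\in U$,

$$\sum_{w\in S}c_u(w)c_v(w)=\frac1{|V|}\sum_{w\in S}\Big(\cos\frac{2\pi(u-v)'w}{m}+\cos\frac{2\pi(u+v)'w}{m}\Big)=\begin{cases}p&\text{if }v=u\\0&\text{otherwise.}\end{cases}$$

Summing over the $1/p$ cosets proves orthonormality.

Let $y^S$ agree with $(s/p)c_u$ on $S$ and vanish elsewhere. The same identity gives $\|C'y^S\|^2=s^2$ and $\|y^S\|^2=s^2/p$. Hence $(x_S,y^S,2s^2)\in X$, and the average of these points over all cosets is $(\bar x,sc_u,2s^2)$. $\square$

In particular, $Q$ has condition number at most $1+1/p\le n$.

**Lemma 4.** *More than half of the vectors $\xi\in\{-1,1\}^U$ satisfy $\psi(\bar x,C\xi)\ge d^2/(8q\ln n)$.*

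*Proof.* Let $P_S$ be the orthogonal projector onto the span of the rows of $C$ indexed by $S$. Its rank is at most $|S|$. For uniform $\xi$ and a standard Gaussian vector $\zeta$,

$$\mathbb{E}_\xi\, e^{\|P_S\xi\|^2/4}=\mathbb{E}_\zeta\mathbb{E}_\xi\, e^{\zeta'P_S\xi/\sqrt2}\le\mathbb{E}_\zeta\, e^{\|P_S\zeta\|^2/4}\le2^{|S|/2}.$$

So $\|P_S\xi\|^2>8|S|\ln n$ has probability at most $(\sqrt2/n^2)^{|S|}$. These bounds sum over nonempty $S$ to at most $e^{\sqrt2/n}-1<1/2$.

Take $\xi$ for which none of these events occurs, and let $\alpha=2\tau C\xi$. For $y\in\mathbb{R}^S$,

$$\alpha'y-y'Qy\le2\tau(P_S\xi)'C'y-\|C'y\|^2\le\tau^2\|P_S\xi\|^2\le8\tau^2|S|\ln n.$$

Since $\sum_i\bar x_i=q$, we get $\bar G_\alpha(\bar x)\le8\tau^2q\ln n$. By (2), $\psi(\bar x,C\xi)\ge2\tau d-8\tau^2q\ln n$, and we maximize over $\tau$. $\square$

We also use the matrix Rademacher inequality [17]: for symmetric matrices $A_u$ of order at most $D$ with $\|\sum_uA_u^2\|\le\sigma^2$, independent uniform signs $\xi_u$, and $s>0$,

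$$\Pr\Big(\lambda_{\min}\Big(\sum_u\xi_uA_u\Big)\le-s\Big)\le De^{-s^2/(2\sigma^2)}. \tag{6}$$

*Proof of Theorem 2.* Let $s=\sqrt{16(j+1)d\ln(2D)}$ and $t=2s^2$. By Lemma 3 there are vectors $z_u^\pm$ with $\mathcal L(\pm sc_u,t,z_u^\pm)\succeq0$. Write these two matrices as $B_u\pm A_u$. Then

$$B_u=\mathcal L\big(0,t,(z_u^++z_u^-)/2\big)\succeq0,$$

so the convex hull $\mathcal P$ of the $B_u$ has dimension at most $j$.

Any $j+1$ of the sets $(B_u+j\mathcal P)/(j+1)\subseteq\mathcal P$ have a common point, namely the average of the corresponding $B_u$. By Helly's theorem all of them share a point $B_0$, and $B_u\preceq(j+1)B_0$ for every $u$. Let

$$B=\frac12B_0+\frac1{2d}\sum_{u\in U}B_u\in\mathcal P.$$

Then $0\preceq B_u\pm A_u\preceq2B_u\preceq4(j+1)B$ and $\sum_uB_u\preceq2dB$.

All $A_u$ and $B_u$ vanish on the null space of $B$. To test whether $B+s^{-1}\sum_u\xi_uA_u\succeq0$, we may therefore restrict to the range of $B$ and apply a congruence making $B=I$. In these coordinates,

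$$A_u^2\preceq A_u^2+B_u^2=\tfrac12\big((B_u+A_u)^2+(B_u-A_u)^2\big)\preceq4(j+1)B_u,$$

so $\|\sum_uA_u^2\|\le8(j+1)d$. By (6), $B+s^{-1}\sum_u\xi_uA_u\succeq0$ for at least half of the vectors $\xi$.

Because $\mathcal L$ is affine, this matrix equals $\mathcal L(C\xi,t,z)$ for some $z$ in the original coordinates. Hence some $\xi$ satisfies both $(C\xi,t)\in R$ and the bound of Lemma 4. Then $\gamma t\ge d^2/(8q\ln n)$, that is,

$$\gamma\,(j+1)\ln(2D)\ge\frac{d}{256\,q\ln n}.$$

The theorem follows from (5). $\square$

**Corollary 1.** *For these $Q$ and $\bar x$, any family of $J$ valid linear formulas, with weights of either sign, has gap at least $n^{1-o(1)}/\ln(2J(n+1))$. In particular, for fixed $\varepsilon>0$, gap $n^{1-\varepsilon}$ requires $J\ge\exp(n^{\varepsilon-o(1)})$.*

*Proof.* Here $G_\alpha(S)=\alpha_S'Q_{SS}^{-1}\alpha_S/4$, so $\langle\omega,G_\alpha\rangle=\alpha'W\alpha/4$ for a symmetric matrix $W$. Inequality (3) is then equivalent to

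$$\begin{pmatrix}t&y'\\y&W\end{pmatrix}\succeq0.$$

Apply Theorem 2 with $j=0$ and $D=J(n+1)$. $\square$

For $j=0$, the tradeoff in Theorem 2 is tight up to a factor $n^{o(1)}$. Indeed, for any $Q\succ0$, the function $\psi(x,\cdot)$ is a squared norm on the coordinates where $x_i>0$. By [2, Theorem 1.1], for every integer $1\le\kappa\le n$ the dual unit ball is approximated within a factor $O(\sqrt{n/\kappa})$ by an inscribed symmetric polytope with at most $8\binom{n+\kappa}{\kappa}$ vertices $a$. The inequalities $(a'y)^2\le t$, with $y_i=0$ whenever $x_i=0$, give $\gamma=O(n/\kappa)$ and $\ln D=O(\kappa\ln n)$.

Theorem 2 gives no information on formulations with $n$ or more additional variables, such as the extended formulation of [18].

**3.2. Quadratic function with nonnegative variables.** Let $f(x,y)=y'Qy$ for $y\ge0$, and $f(x,y)=\infty$ otherwise. Lifted inequalities are now only piecewise quadratic, as in [8, Section 3.1], so a different argument is needed. It matches Theorem 1 up to a constant factor.

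**Theorem 3.** *For every sufficiently large $n$, there are $Q\succ0$ and $\bar x\in[0,1]^N$ such that every valid formula with nonnegative weights has gap $\Omega(n/\ln n)$ at $\bar x$.*

*Proof.* We use the Margulis–Gabber–Galil expanders [9, Section 8]. For every perfect square $w$, they provide permutations $\sigma_1,\dots,\sigma_8$ of $w$ points whose average permutation matrix $P$ is symmetric and satisfies

$$\|P-\mathbf 1\mathbf 1'/w\|\le5\sqrt2/8<0.89.$$

Let $L=\lceil400\ln w\rceil$, and take the largest square $w$ with $8wL\le n$. Then $w=\Theta(n/\ln n)$.

Build a network with nodes $(\ell,v)$ on levels $\ell=0,\dots,L$. For each point $v$ and color $c\in\{1,\dots,8\}$, layer $\ell\ge1$ has an arc from $(\ell-1,v)$ to $(\ell,\sigma_c(v))$. Identify the arc set $\mathcal A$ with a subset of $N$. Let $a(y)$ be the total flow on layer 1. For each inner node $z$, that is, a node on levels $1,\dots,L-1$, let $b_z(y)$ be its outflow minus its inflow. With $M=wL$, set

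$$y'Qy=a(y)^2+M^2\sum_zb_z(y)^2+\|y\|^2/L,\qquad\bar x=x_{\mathcal A}/w.$$

All vectors $\alpha$ used below vanish outside $\mathcal A$, so $G_\alpha(S)=G_\alpha(S\cap\mathcal A)$. We write $|S|$ for the number of arcs in $S$. Let $\omega\ge0$ be valid with gap $\gamma$.

*An upper bound on the weights.* Let $e$ be an arc and $z$ an inner endpoint of $e$. Define $\alpha$ by $\alpha'y=\pm2Mb_z(y)$, with the sign that makes $\alpha_e>0$. Then $G_\alpha\le1$, and $G_\alpha(S)=0$ unless $S$ contains one of the 16 arcs at $z$. So $\bar G_\alpha(\bar x)\le16/w$.

If $e\in S$, the point $y=x_{\{e\}}/(4M)$ shows that $G_\alpha(S)\ge1/2-1/4=1/4$. Lemma 1 gives $\sum_{S\ni e}\omega_S\le64\gamma/w$. Summing over the arcs,

$$\sum_S\omega_S|S|\le512\,\gamma L. \tag{7}$$

*A random objective.* Choose one color per layer, uniformly and independently, and let $T$ be the set of arcs with the chosen colors. It consists of $w$ disjoint *full paths*, meaning paths from level 0 to level $L$. Now define $\alpha$ by

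$$\alpha'y=2a(y)-2\sum_{e\in\mathcal A\setminus T}y_e.$$

If $S$ is a full path of $T$, the point $y=x_S/2$ gives $G_\alpha(S)\ge1/2$. The uniform distribution on these paths is a rounding of $\bar x$. Validity therefore gives $\langle\omega,G_\alpha\rangle\ge1/2$ for every $T$.

We always have $G_\alpha\le\max_s(2s-s^2)=1$. Suppose that $S$ contains no full path of $T$, and let $Z$ be the set of nodes reachable from level 0 through $S\cap T$. It contains level 0 and misses level $L$, and every arc of $S$ leaving $Z$ lies outside $T$. For nonnegative $y\in\mathbb{R}^S$, the net outflow of $Z$ thus satisfies

$$a(y)+\sum_{z\in Z\text{ inner}}b_z(y)\le\sum_{e\in\mathcal A\setminus T}y_e.$$

Hence $\alpha'y\le2\sum_z|b_z(y)|$, and $G_\alpha(S)\le wL/M^2=1/(wL)$.

*Counting paths.* We claim that, for every $S$,

$$\Pr(S\text{ contains a full path of }T)\le200|S|/(wL). \tag{8}$$

This is immediate if $|S|<L$ or $|S|\ge wL/200$. Otherwise, at least $L/2$ layers contain at most $w/100$ arcs of $S$, and we use the standard estimate for walks on expanders [9].

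Let $\Pi_\ell$ be the coordinate projector onto the heads of the arcs of $S$ in layer $\ell$. Then $\|\Pi_\ell P\|\le1$ for all layers, and $\|\Pi_\ell P\|\le\sqrt{1/100}+0.89=0.99$ for the layers just mentioned. Each full path lies in $T$ with probability $8^{-L}$. So the expected number of full paths in $S\cap T$ is at most

$$\mathbf 1'\,\Pi_LP\cdots\Pi_1P\,\mathbf 1\le w\,(0.99)^{L/2}\le\frac1w\le\frac{|S|}{wL},$$

which proves (8).

It follows that $\mathbb{E}_TG_\alpha(S)\le201|S|/(wL)$ for all $S$. Together with (7),

$$\frac12\le\mathbb{E}_T\langle\omega,G_\alpha\rangle\le\frac{201\cdot512\,\gamma}{w}.$$

Thus $\gamma=\Omega(w)=\Omega(n/\ln n)$. $\square$

**3.3. Fractional function: quadratic over nondecreasing.** Let $h:2^N\to\mathbb{R}_+$ be nondecreasing, and let $f(x_S,y)=\|y\|^2/h(S)$. Define $h_i(S)=h(S)$ if $i\in S$, and $h_i(S)=0$ otherwise. Then $G_\alpha=\frac14\sum_i\alpha_i^2h_i$, so $\bar G_\alpha\le\frac14\sum_i\alpha_i^2\bar h_i$. Taking conjugates shows that the convex inequality

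$$\sum_{i\in N}\frac{y_i^2}{\bar h_i(x)}\le t \tag{9}$$

is valid for $\mathrm{conv}(X)$. It relaxes $G_\alpha$ term by term; gaps of term-by-term relaxations were studied for multilinear functions in [15].

A valid formula satisfies $\langle\omega,h_i\rangle\ge\bar h_i(x)$ for all $i$, as one sees by taking $\alpha$ to be a coordinate vector. Its lifted inequality is $\sum_iy_i^2/\langle\omega,h_i\rangle\le t$. Thus (9) implies the lifted inequalities of *all* valid formulas. If $h$ is supermodular, then (9) has gap 1 by [8, Proposition 4].

**Theorem 4.** *For every nonnegative nondecreasing $h$ and every $x$, some valid formula with nonnegative weights has gap at most $(1+o(1))\ln n/\ln\ln n$, and hence so does (9). Conversely, for every sufficiently large $n$ there are a submodular such $h$, depending only on $|S|$, and a point at which (9) has gap at least $(1-o(1))\ln n/\ln\ln n$. The same lower bound therefore holds for every family of valid formulas, finite or infinite.*

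*Proof.* Let $b\ge2$. For $\ell\ge0$, let $\mu^\ell$ maximize $\langle\mu,h\rangle$ over the weights $\mu\ge0$ satisfying

$$\sum_S\mu_S\le b^{-\ell},\qquad\sum_{S\ni i}\mu_S\le x_i\quad\forall i\in N.$$

Denote the maximum by $v_\ell$. Then $v_\ell\to0$ as $\ell\to\infty$.

Modify $\mu^\ell$ in two steps. First delete every set containing an element with $x_i\le b^{-\ell-1}/n$. The deleted weights sum to at most $b^{-\ell-1}$, so they contribute at most $v_{\ell+1}$. Then add to each remaining set all elements with $x_i>b^{-\ell-1}$. The result $\omega^\ell$ satisfies $\langle\omega^\ell,h\rangle\ge v_\ell-v_{\ell+1}$. Let $\omega=\sum_{\ell\ge0}\omega^\ell$, which has total weight at most 2.

An element with $x_i=0$ occurs in no set of $\omega$ and has $\bar h_i(x)=0$. Any other element satisfies $b^{-\ell-1}<x_i\le b^{-\ell}$ for some $\ell$. It belongs to all sets of $\omega^k$ for $k\ge\ell$, so

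$$\langle\omega,h_i\rangle\ge\sum_{k\ge\ell}(v_k-v_{k+1})=v_\ell\ge\bar h_i(x).$$

The last inequality holds because a rounding, restricted to the sets containing $i$, has total weight at most $b^{-\ell}$. Hence $\omega$ is valid.

The levels $k\ge\ell$ contribute at most $2b^{-\ell}\le2bx_i$ to $\sum_{S\ni i}\omega_S$. A level $k<\ell$ contributes at most $x_i$. It contributes nothing unless $x_i>b^{-k-1}/n$, which forces $b^{\ell-k-1}<n$. Therefore

$$\sum_{S\ni i}\omega_S\le\gamma x_i,\qquad\text{where }\gamma=2b+\lceil\log_bn\rceil.$$

So $\omega/\gamma$ becomes a rounding of $x$ after adding weight to $\emptyset$, and $\langle\omega,G_\alpha\rangle\le\gamma\bar G_\alpha(x)$. Lemma 1 with $b=\ln n/(\ln\ln n)^2$ proves the upper bound.

For the lower bound, let

$$r=\ln\ln n,\qquad b=\lceil r\ln n\rceil,\qquad L=\lfloor\log_b(n/2)\rfloor=(1-o(1))\frac{\ln n}{\ln\ln n}.$$

Put $\Delta_1(s)=\min\{s,b\}$ and $\Delta_k(s)=\min\{s,b^k\}-\min\{s,b^{k-1}\}$ for $k\ge2$, and define

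$$h(S)=\sum_{k=1}^Lr^{-k}\Delta_k(|S|).$$

This is a nondecreasing concave function of $|S|$, hence submodular. Let $\bar x_\ell=b^{-\ell}$ for $\ell=1,\dots,L$. Give $b^L$ further elements the value $b^{-L}$, and all remaining elements the value 0.

Fix $\ell\le L$ and split the further elements into $b^{L-\ell}$ groups of size $b^\ell$. Give probability $b^{-L}$ to each group together with the element $\ell$, and the remaining probability to $\emptyset$. This is a rounding of $\bar x$, and $h\ge r^{-\ell}b^\ell$ on its nonempty sets. Thus $\bar h_\ell(\bar x)\ge r^{-\ell}$.

Let $\alpha_\ell=2r^{\ell/2}$ for $\ell\le L$, and $\alpha_i=0$ otherwise. Then $\frac14\sum_i\alpha_i^2\bar h_i(\bar x)\ge L$. On the other hand, $\Delta_k\le b^k$ and $\sum_k\Delta_k(s)\le s$, so every rounding $\lambda$ of $\bar x$ satisfies

$$\begin{aligned}
\mathbb{E}_\lambda G_\alpha&\le\sum_{\ell=1}^L\Big(b^{-\ell}\sum_{k<\ell}r^{\ell-k}b^k+\sum_{k=\ell}^Lr^{\ell-k}\,\mathbb{E}_\lambda\Delta_k(|S|)\Big)\\
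&\le\frac{Lr}{b-r}+\frac r{r-1}\,\mathbb{E}_\lambda|S|\\
&\le\frac{Lr}{b-r}+\frac r{r-1}\cdot\frac b{b-1}=1+o(1).
\end{aligned}$$

By Lemma 1, inequality (9) has gap at least $(1-o(1))L$ at $\bar x$. $\square$
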